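# The Effective Dimension of Tail Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** The stable tail dependence function of a $d$-variate extreme value distribution may contain interactions of every order. We prove that, in its Hoeffding–Sobol decomposition under independent standard uniform inputs, the interactions of order larger than $k$ always carry less than a fraction $2^{-k}$ of the variance. Its mean dimension is at most $2(d+1)/(d+3)$, with equality only under complete dependence. The weight of any set of edges deleted from the scaled tail dependograph then determines the resulting relative $L^2$ error, up to a logarithmic factor that does not involve $d$. More generally, we show that the maximum is the least noise-stable of all nondecreasing, submodular, one-homogeneous functions of uniform inputs. This gives a sharp reverse Efron–Stein inequality for these functions. Dimension-free bounds are also obtained for other input distributions, under a condition on their elasticity.

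**Keywords** Effective dimension · Hoeffding–Sobol decomposition · Multivariate extreme value analysis · Reverse Efron–Stein inequality · Tail dependograph

**Mathematics Subject Classification** Primary 60G70 · 62J10 · Secondary 60E15 · 62H20

## 1 Introduction

Multivariate extreme value theory describes dependence through a function of $d$ variables, the stable tail dependence function (s.t.d.f.) $\ell$. Global sensitivity analysis offers a way to count how many variables of a function act jointly. Mercadier and Roustant (2019) connected the two subjects by decomposing the variance of $\ell(\mathbf U)$, where $\mathbf U$ has independent components. This led them to the tail superset importance coefficients and to a weighted graph, the tail dependograph.

They left several questions open. The first concerns the effective dimension of the asymptotic dependence structure, and the second asks for a global summary in the spirit of a multivariate tau. Their applications raise another one. In large dimension only the heaviest edges of the graph can be displayed, and one would like to know what is lost by deleting the others.

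Some related results are available. Liu and Owen (2006) analyzed the minimum of $d$ uniform variables, which by symmetry settles complete dependence: the mean dimension is $2(d+1)/(d+3)$. Mercadier and Ressel (2021) expressed the variance components of any s.t.d.f. through its spectral measure and derived sharp upper bounds for the unscaled superset coefficients. Those bounds do not control proportions of variance, since the total variance may be of order $d^{-2}$. Low effective dimension has also been established for other classes of functions; see Owen (2019) and Hoyt and Owen (2020). To our knowledge, no dimension-free bound was known for the class of all s.t.d.f.s.

On the discrete cube, submodular functions are known to be noise stable and close to polynomials of low degree; see Cheraghchi et al. (2012) and Feldman and Vondrák (2015). There the error is compared with the norm or the range of the function. A dimension-free comparison with the variance is impossible, as the maximum of $d$ fair bits shows. For continuous inputs, Boucheron and Thomas (2012) obtained variance bounds of the right order for Gaussian order statistics from the Efron–Stein inequality. The general two-sided inequalities of Bousquet and Houdré (2019) involve higher-order correction terms.

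The main goal of this paper is to show that, under uniform inputs, the question of the effective dimension has a universal answer: the example of Liu and Owen is the worst case. In any dimension and for any s.t.d.f., the main effects explain more than half of the variance, and the terms of order at most seven explain more than 99% of it. This follows from a sharp inequality between the variance of a family of interactions and that of their parents. The same inequality quantifies the cost of deleting edges from the dependograph.

Part of the phenomenon holds well beyond extreme value theory. Monotonicity, homogeneity and submodularity suffice for the sharp bounds on the main effects and on the mean dimension. For instance, the Efron–Stein inequality is tight within a factor of two for every $\ell_p$ norm and for the maximal weight of a basis in every matroid. This holds for independent uniform, exponential or half-normal inputs, among others.

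Section 2 fixes the notation. Section 3 bounds the effective dimension, and Section 4 deals with the dependograph. Submodular functions and a multivariate summary are treated in Section 5, and non-uniform inputs in Section 6. All proofs are gathered after the concluding remarks.

## 2 Background

### 2.1 Variance decomposition and effective dimension

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. The vector $\mathbf U$ has independent components, with laws $\mu_i$ and distribution functions $F_i$. **In Sections 3 to 5 these laws are standard uniform.**

A square integrable function has the orthogonal Hoeffding–Sobol decomposition $f=\sum_{I\subseteq[d]}f_I$; see Efron and Stein (1981). Set
$$D_I(f)=\operatorname{var}f_I(\mathbf U_I),\qquad D(f)=\sum_I D_I(f),\qquad D_I^{\rm super}(f)=\sum_{J\supseteq I}D_J(f).$$
The scaled versions are $S_I=D_I/D$ and $S_I^{\rm super}=D_I^{\rm super}/D$. We also write
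$$W_k(f)=\sum_{|I|=k}D_I(f),\qquad T(f)=\sum_{i=1}^dD^{\rm super}_{\{i\}}(f)=\sum_{k=1}^dkW_k(f).$$
One always has $W_1\le D\le T$. The first term is the variance of the best additive approximation, and the second inequality is that of Efron and Stein.

Following Owen (2003), let $N_f$ be a random integer with $\mathbb P(N_f=k)=W_k/D$. Its expectation $T/D$ is the *mean dimension* of $f$. The *effective dimension* in the superposition sense (Caflisch et al., 1997) is the smallest $k$ such that $\mathbb P(N_f\le k)\ge0.99$.

### 2.2 The stable tail dependence function

The s.t.d.f.s are the functions
$$\ell(\mathbf u)=\int\max_{i}(w_iu_i)\,H(d\mathbf w),\qquad \mathbf u\in[0,\infty)^d,\tag{1}$$
where $H$ is a finite measure on the unit simplex with $\int w_i\,dH=1$ for every $i$; see de Haan and Ferreira (2006, Section 6.1). Asymptotic independence corresponds to $\ell(\mathbf u)=\sum_iu_i$, and complete dependence to
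$$\ell_*(\mathbf u)=\max_iu_i .$$
The *scaled tail dependograph* is the graph on $[d]$ with edge weights $S^{\rm super}_{\{i,j\}}(\ell)$.

## 3 A universal bound for the effective dimension

### 3.1 A hierarchy between interactions

For a family $\mathcal F$ of subsets of size $k+1$, let $\partial\mathcal F$ be the family of subsets of size $k$ contained in some member of $\mathcal F$.

**Theorem 1 (Hierarchy inequality)** *Let $\ell$ be a s.t.d.f. and $1\le k<d$. Every family $\mathcal F$ of subsets of $[d]$ of size $k+1$ satisfies*
$$\sum_{I\in\mathcal F}D_I(\ell)\le\frac{d-k}{2d+1-k}\sum_{J\in\partial\mathcal F}D_J(\ell).\tag{2}$$
*Equality holds when $\ell=\ell_*$ and $\mathcal F$ contains all subsets of size $k+1$.*

*More generally, let $V\subseteq[d]$ with $|V|>k$. Then (2) holds for families of subsets of $V$, with $d$ replaced by $|V|$ and each $D_I$ by $D_I^V=\sum_{J:\,J\cap V=I}D_J$.*

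A family of interactions thus carries at most half as much variance as its parents, even though each parent may have $d-k$ children.

### 3.2 The dimension distribution

**Corollary 1** *For every s.t.d.f. $\ell$, the variable $N_\ell$ is stochastically smaller than $N_{\ell_*}$. In particular, for $1\le k\le d$,*
$$\sum_{|I|>k}S_I(\ell)\le\prod_{j=1}^k\frac{d-j}{2d+2-j}<2^{-k},\tag{3}$$
*and*
$$\sum_{i=1}^dS_{\{i\}}(\ell)\ge\frac{d+2}{2d+1},\qquad \mathbb E N_\ell\le\frac{2(d+1)}{d+3}.$$

The effective dimension of a s.t.d.f. is therefore at most seven. The product in (3) is attained by $\ell_*$ and tends to $2^{-k}$ as $d\to\infty$, so seven cannot be replaced by six.

## 4 Consequences for the tail dependograph

### 4.1 Size and stability of the weights

**Proposition 1** *Let $\ell$ and $\tilde\ell$ be s.t.d.f.s.*

(i) *For $|I|\ge2$, one has $S_I^{\rm super}(\ell)\le\binom{2|I|+1}{|I|+2}^{-1}$. In particular, no edge has a scaled weight above $1/5$.*

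(ii) *The total weight satisfies*
$$\sum_{i<j}S^{\rm super}_{\{i,j\}}(\ell)\le\frac{2(d^2-1)}{(d+3)(d+4)}<2 .$$

(iii) *The two graphs satisfy*
$$\sum_{i<j}\big|S^{\rm super}_{\{i,j\}}(\ell)-S^{\rm super}_{\{i,j\}}(\tilde\ell)\big|\le15\,\big\{1-\operatorname{corr}(\ell(\mathbf U),\tilde\ell(\mathbf U))\big\}^{1/2}.$$

Complete dependence attains (ii), and it attains (i) when $I=[d]$. By (ii), fewer than $2/t$ edges have a weight above $t$, whatever the dimension.

### 4.2 Partial dependographs

Let $\mathcal E$ be a set of edges to be deleted. Call a function *compatible* with the remaining graph if it is a sum of square integrable terms, none of which involves both ends of an edge of $\mathcal E$. Define
$$\varepsilon(\mathcal E)=\min_{g\text{ compatible}}\frac{\mathbb E\{\ell(\mathbf U)-g(\mathbf U)\}^2}{D(\ell)},\qquad c(\mathcal E)=\sum_{\{i,j\}\in\mathcal E}S^{\rm super}_{\{i,j\}}(\ell).$$
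The first quantity is the error caused by the deletion, and the second can be read on the graph. For a general function they may differ by a factor $|\mathcal E|$, as they do for $\prod_i(u_i-1/2)$.

**Theorem 2** *For every s.t.d.f. and every set of edges $\mathcal E$,*
$$\varepsilon(\mathcal E)\le c(\mathcal E)\le2\,\varepsilon(\mathcal E)\log_2\frac4{\varepsilon(\mathcal E)},$$
*where the right-hand side is zero if $\varepsilon(\mathcal E)=0$. Among bounds that are uniform in $d$, the order $\varepsilon\log(1/\varepsilon)$ is optimal as $\varepsilon\to0$.*

For example, let $\mathcal E$ consist of the edges between the blocks of a partition. Then the cut is light if and only if $\ell$ is close to a sum of functions of the separate blocks, uniformly in $d$.

## 5 The extremal role of complete dependence

### 5.1 A reverse Efron–Stein inequality

Let $\mathcal C_d$ be the class of nonzero functions $f:[0,\infty)^d\to\mathbb R$ that are nondecreasing in each variable, homogeneous of order one, and submodular:
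$$f(\mathbf u\vee\mathbf v)+f(\mathbf u\wedge\mathbf v)\le f(\mathbf u)+f(\mathbf v).$$
By (1), this class contains every s.t.d.f. It also contains the submodular norms of Patton et al. (2023). These include the $\ell_p$ norms, the sum of the $m$ largest coordinates, and the weight of the maximum spanning tree of a connected graph.

For $\rho\in[0,1]$, let $\mathbf U^\rho$ be obtained by keeping each component of $\mathbf U$ independently with probability $\rho$, and resampling it otherwise. Then
$$G_f(\rho):=\operatorname{cov}(f(\mathbf U),f(\mathbf U^\rho))=\sum_{k=1}^dW_k(f)\rho^k .$$

**Theorem 3 (The maximum is the least stable)** *For every $f\in\mathcal C_d$, the ratio $G_f'/G_{\ell_*}'$ is nonincreasing on $[0,1]$. Consequently, for $0<\rho<1$,*
$$\operatorname{corr}(f(\mathbf U),f(\mathbf U^\rho))\ge\operatorname{corr}(\ell_*(\mathbf U),\ell_*(\mathbf U^\rho)),$$
*and*
$$\frac{d+3}{2(d+1)}\,T(f)\le\operatorname{var}f(\mathbf U)\le\frac{2d+1}{d+2}\,W_1(f).$$
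*Equality holds in any one of these three inequalities if and only if $f$ is a multiple of $\ell_*$.*

This result needs a different proof from Theorem 1, because (2) fails in $\mathcal C_d$. For the sum of the two largest of four variables, $W_4=\frac83W_3$.

### 5.2 A multivariate summary

**Corollary 2** *For a s.t.d.f. $\ell$, set*
$$\tau(\ell)=\frac{d+3}{d-1}\left(\frac{T(\ell)}{D(\ell)}-1\right).$$
*Then $0\le\tau(\ell)\le1$. The value $0$ characterizes asymptotic independence, and the value $1$ characterizes complete dependence.*

Mercadier and Roustant (2019, Corollary 1) give rank-based estimators of all the $D_I(\ell)$. For fixed $d$, these are consistent for i.i.d. data with continuous margins and s.t.d.f. $\ell$, along any intermediate sequence. Plugging them in gives a consistent estimator of $\tau(\ell)$.

## 6 On the choice of the input distribution

Some restriction on the $\mu_i$ is necessary. For every $d$, the mean dimension of $\ell_*$ exceeds $d/2$ under Beta$(a,a)$ inputs with $a$ small enough. For $L\ge1$, we consider the following condition.

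**$(H_L)$ The elasticity condition.** Each $U_i$ is positive, has finite variance and has a density $F_i'$. Moreover, $F_i>0$ on $(0,\infty)$, and the elasticity $\eta_i(s)=sF_i'(s)/F_i(s)$ is finite and satisfies $\eta_i(t)\le L\eta_i(s)$ for $0<s\le t$.

The $\mu_i$ need not be equal. The condition holds with $L=1$ when $F_i>0$ on $(0,\infty)$, the variance is finite and $\log U_i$ has a log-concave density. This covers the uniform and triangular laws on $[0,1]$, Beta$(a,b)$ with $b\ge1$, and the gamma, Weibull, lognormal and half-normal laws. A density on $[0,1]$ lying between constants $m>0$ and $M$, such as a truncated normal one, satisfies it with $L=(M/m)^2$.

**Theorem 4** *Assume $(H_L)$.*

(i) *Every s.t.d.f. satisfies $\sum_{|I|>k}S_I(\ell)\le\{L/(L+1)\}^k$ for all $k\ge1$. Hence $\mathbb EN_\ell\le L+1$.*

(ii) *If $L=1$, every $f\in\mathcal C_d$ satisfies $\frac12T(f)\le\operatorname{var}f(\mathbf U)\le2W_1(f)$.*

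For $L=1$ the constants are optimal, as shown by $\ell_*$ under uniform inputs when $d\to\infty$.

## Concluding remarks and perspectives

Under uniform inputs, the effective dimension of a tail dependence structure is bounded by an absolute constant, and the pairwise weights of the dependograph measure the cost of every edge deletion up to a logarithm. Neither smoothness nor sparsity is required.

These statements concern the variance of $\ell(\mathbf U)$. They do not say that extremes occur in small groups: under $\ell_*$ all components are large together. Nor are the approximating functions s.t.d.f.s in general. Turning a partial dependograph into a valid nested model remains open, as does the exact description of the input laws that give dimension-free bounds.

## Proofs

The first lemma is a change of variables in the spectral formula of Mercadier and Ressel (2021). We include its derivation.

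**Lemma 1** *Let $\ell$ be a s.t.d.f. and let the $\mu_i$ be continuous laws on $[0,1]$. There is a finite measure $\Gamma$ on pairs $(\mathbf a,\mathbf b)$ with $0<a_i\le b_i\le\infty$ such that, for $\emptyset\ne I\subseteq V\subseteq[d]$,*
$$D_I^V(\ell)=\iint p_I(t)\,dt\,d\Gamma,\qquad p_I=\sigma\prod_{i\in I}(1-q_i)\prod_{i\in V\setminus I}q_i .$$
*Here $t\in\mathbb R$, $\sigma(t)=e^{-2t}\prod_{i=1}^dF_i(a_ie^{-t})$ and $q_i(t)=F_i(b_ie^{-t})$.*

*Proof of Lemma 1.* On the unit cube, with $s/0=\infty$,
$$\max_i(w_iu_i)=1-\int_0^1\prod_i\mathbf 1\{u_i\le s/w_i\}\,ds .$$
The term indexed by $I$ in the decomposition of the product is
$$\prod_{i\in I}\big(\mathbf 1\{u_i\le s/w_i\}-F_i(s/w_i)\big)\prod_{i\notin I}F_i(s/w_i).$$
Let $m_i$ and $M_i$ be the minimum and the maximum of $s/w_i$ and $s'/w_i'$. By (1) and Fubini's theorem,
$$D_I(\ell)=\int\prod_{i=1}^dF_i(m_i)\prod_{i\in I}\{1-F_i(M_i)\}\prod_{i\notin I}F_i(M_i)\,ds\,ds'\,H(d\mathbf w)H(d\mathbf w').\tag{4}$$
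The integrand vanishes when $s\vee s'\ge1$, so $(s,s')$ may range over $(0,\infty)^2$. Put $(s,s')=e^{-t}(\theta,1-\theta)$, with Jacobian $e^{-2t}$. Let $a_i$ and $b_i$ be the minimum and the maximum of $\theta/w_i$ and $(1-\theta)/w_i'$, and let $\Gamma$ be the image of $d\theta\,dH\,dH$. This proves the case $V=[d]$. Summing over the sets whose trace on $V$ is $I$ gives the general case. ∎

**Lemma 2** *Let $y\ge0$ be locally absolutely continuous on $\mathbb R$ and zero near $-\infty$. Assume that $y'\le g-\kappa y$ almost everywhere, where $g\ge0$ and $\kappa$ is positive, finite and nondecreasing. Then $\int y\le\int g/\kappa$.*

*Proof of Lemma 2.* By Gronwall's inequality and the monotonicity of $\kappa$,
$$y(t)\le\int_{-\infty}^tg(s)e^{-\int_s^t\kappa}\,ds\le\int_{-\infty}^tg(s)e^{-\kappa(s)(t-s)}\,ds .$$
Integrate with respect to $t$. ∎

**Proof of Theorem 1.**
Let $n=|V|$ and fix $(\mathbf a,\mathbf b)$ in Lemma 1. Define
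$$A(t)=\{i\in V:b_ie^{-t}<1\},\qquad\nu(t)=|A(t)| .$$
The function $\nu$ is nondecreasing, and $p_I(t)=0$ unless $I\subseteq A(t)$. For almost every $t$ we have $q_i'=-q_i\mathbf 1\{i\in A\}$. Since $a_i\le b_i$, we also have $\sigma'\le-(2+\nu)\sigma$. Therefore, for $|I|=k+1$,
$$p_I'\le\sum_{j\in I\cap A}p_{I\setminus\{j\}}-(2+\nu+|A\setminus I|)\,p_I .\tag{5}$$
Wherever $p_I>0$, the last coefficient equals $\kappa:=2\max(\nu,k)+1-k$, which is positive and nondecreasing. Apply Lemma 2 and sum over $\mathcal F$:
$$\sum_{I\in\mathcal F}\int p_I\,dt\le\sum_{J\in\partial\mathcal F}\int\frac{|A\setminus J|}{\kappa}\,p_J\,dt .$$
Wherever $p_J>0$, we have $J\subseteq A$, so that
$$\frac{|A\setminus J|}\kappa=\frac{\nu-k}{2\nu+1-k}\le\frac{n-k}{2n+1-k}.$$
Integration with respect to $\Gamma$ proves the inequality.

Now take $\ell=\ell_*$ and $V=[d]$. The measure $H$ is concentrated at the center of the simplex, so all the $b_i$ have a common finite value $b$. For $t>\log b$ we have $A=[d]$, and (5) is an equality. Since $p_I$ vanishes at $\log b$ and at infinity, integration and summation give
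$$(2d+1-k)W_{k+1}(\ell_*)=(d-k)W_k(\ell_*).\tag{6}$$
This is the announced equality. ∎

**Proof of Corollary 1.**
By (2) and (6), the ratio $W_k(\ell)/W_k(\ell_*)$ is nonincreasing in $k$. This likelihood ratio order implies the stochastic order. Put $Z=\binom{2d+1}{d+2}$. Solving (6) and using the standard binomial summations gives, for $1\le k\le d$ and $m\ge1$,
$$\mathbb P(N_{\ell_*}=k)=\frac{\binom{2d+1-k}{d+1}}Z,\quad\mathbb P(N_{\ell_*}>k)=\frac{\binom{2d+1-k}{d+2}}Z,\quad\mathbb E\binom{N_{\ell_*}}m=\frac{\binom{2d+2}{d+2+m}}Z.\tag{7}$$
The middle expression is the product in (3). The first equals $(d+2)/(2d+1)$ for $k=1$, and the last equals $2(d+1)/(d+3)$ for $m=1$. ∎

**Proof of Proposition 1.**
(i) Apply Theorem 1 with $V=I$ and $n=|I|$. If the sequence $\big(\sum_{J\subseteq V,\,|J|=k}D_J^V\big)_{1\le k\le n}$ is not zero, its normalized version is stochastically smaller than the law (7) in dimension $n$. That law gives mass $\binom{2n+1}{n+2}^{-1}$ to $n$. The last term of the sequence is $D_I^{\rm super}$, and its sum is at most $D$.

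(ii) The total weight equals $\mathbb E\binom{N_\ell}2$. Use Corollary 1 and (7) with $m=2$.

(iii) By (3), $N_\ell$ is dominated by the geometric variable $N$ with $\mathbb P(N>k)=2^{-k}$, for which $\mathbb E\binom Nm=2$ for all $m\ge1$. Since $\binom N2^2=\binom N2+6\binom N3+6\binom N4$, we obtain $\sum_I\binom{|I|}2^2S_I\le26$. The same holds for $\tilde S_I=S_I(\tilde\ell)$. By the Cauchy–Schwarz inequality, the left-hand side of (iii) is at most
$$\sum_I\binom{|I|}2|S_I-\tilde S_I|\le2\sqrt{26}\,\Big\{\sum_I\big(S_I^{1/2}-\tilde S_I^{1/2}\big)^2\Big\}^{1/2}.$$
By orthogonality, the correlation is at most $\sum_I(S_I\tilde S_I)^{1/2}$. The last sum is thus at most $2(1-\operatorname{corr})$, and $2\sqrt{52}<15$. ∎

**Proof of Theorem 2.**
Let $Y(I)$ be the number of edges of $\mathcal E$ contained in $I$. The best compatible approximation is $\sum_{Y(I)=0}\ell_I$. Hence
$$\varepsilon=\sum_{Y(I)\ge1}S_I,\qquad c=\sum_IY(I)S_I .$$
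This gives $\varepsilon\le c$ and settles the case $\varepsilon=0$.

For nonempty $I$, put $Y^-(I)=\min_{j\in I}Y(I\setminus\{j\})$. For integers $k,r\ge1$, apply (2) to $\mathcal F=\{I:|I|=k+1,\ Y^-(I)\ge r\}$. Every $J\in\partial\mathcal F$ has $Y(J)\ge r$. Summing over $k$ and $r$ yields
$$\sum_IY^-(I)S_I\le c/2 .$$
Removing a vertex from $I$ destroys at most $|I|-1$ edges, so
$$Y(I)\le Y^-(I)+(|I|-1)\mathbf 1\{Y(I)\ge1\}.$$
With (3) and $k_0=\lfloor\log_2(1/\varepsilon)\rfloor$, we deduce
$$\frac c2\le\sum_{k\ge1}\ \sum_{Y(I)\ge1,\,|I|>k}S_I\le\sum_{k\ge1}\min(\varepsilon,2^{-k})\le k_0\varepsilon+2^{-k_0}\le\varepsilon\log_2\frac4\varepsilon .$$

For optimality, let $f(\mathbf u)=\max(u_1/2,u_2,\dots,u_d)$ and $\ell=f+u_1/2$, which is a s.t.d.f. with $D(\ell)\le1$. Let $\mathcal E$ consist of all edges at vertex $1$. The computation leading to (4) gives
$$\gamma:=D^{\rm super}_{\{1\}}(f)=4\iint_{0<s<s'<1/2}s^d(1-2s')\,ds\,ds'=\frac{2^{-d}}{(d+1)(d+2)(d+3)} .$$
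The coefficient $D^{\rm super}_{\{1,j\}}(\ell)$ is the same integral with an extra factor $1-s'\ge1/2$. Thus $\gamma/2\le\varepsilon D(\ell)\le\gamma$ and $cD(\ell)\ge(d-1)\gamma/2$. It follows that $c\ge(d-1)\varepsilon/2$ and $\log(1/\varepsilon)=O(d)$. Finally, $\varepsilon\to0$ as $d\to\infty$ because $c<2$. ∎

**Preliminaries for Theorems 3 and 4.**
For $f\in\mathcal C_d$ and $h\geq 0$, the three defining properties give $0\le f(\mathbf u+h\mathbf e_i)-f(\mathbf u)\le hf(\mathbf e_i)$. So $f$ is Lipschitz. Let
$$f_\delta(\mathbf u)=\mathbb Ef(e^{\xi_1}u_1,\dots,e^{\xi_d}u_d),$$
where the $\xi_i$ are independent with a smooth density supported in $[-\delta,\delta]$. Then $f_\delta$ belongs to $\mathcal C_d$ and is smooth on $(0,\infty)^d$. As $\delta\to0$, it converges to $f$ uniformly on the unit cube, with bounded Lipschitz constants. For inputs in $[0,1]$, it therefore suffices to prove linear inequalities between the $W_k$ for smooth $f$. In that case $\partial_if$ is bounded and nonnegative, and $\partial_{ij}f\le0$ for $i\ne j$.

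Let $f$ be smooth, and let the $\mu_i$ have densities on $[0,1]$, with $F_i>0$ on $(0,1]$. We group two arguments $\mathbf u,\mathbf v$ into pairs $x_i=(u_i,v_i)$ and set
$$\Phi_i=\partial_if(\mathbf u)\,\partial_if(\mathbf v)\ge0,\qquad\Phi_{ij}=\partial_{ij}f(\mathbf u)\,\partial_{ij}f(\mathbf v)\ge0 .$$
For $x=(u,v)$, write $x^-=u\wedge v$ and $x^+=u\vee v$, and define
$$K_i(x)=F_i(x^-)\{1-F_i(x^+)\},\qquad R_i(x)=\int_1^\infty rK_i(rx)\,dr,$$
$$C_i^1(x)=\eta_i(x^-)F_i(x^-),\qquad C_i^0(x)=\{\eta_i(u)+\eta_i(v)\}F_i(u)F_i(v).$$
When the argument is omitted, these functions are evaluated at $x_i$.

Let $\pi_l^1$ be the law of $(U_l,U_l)$ and $\pi_l^0=\mu_l\otimes\mu_l$. In the integrals below, $dx_i$ is Lebesgue measure on $(0,1)^2$. The symbol $d\pi^A$ means that each remaining pair $x_l$ is integrated against $\pi_l^1$ if $l\in A$, and against $\pi_l^0$ otherwise. For nonnegative functions $Q_{ij}(x_i,x_j)$, put
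$$\alpha_m=\sum_i\sum_{\substack{A\subseteq[d]\setminus\{i\}\\|A|=m}}\int\Phi_iK_i\,dx_i\,d\pi^A,\qquad\langle Q\rangle_m=\sum_{i<j}\sum_{\substack{A\subseteq[d]\setminus\{i,j\}\\|A|=m}}\int\Phi_{ij}Q_{ij}\,dx_i\,dx_j\,d\pi^A .$$
Finally, let $\beta_m=\langle K_iK_j\rangle_m$. Empty sums are zero, so $\beta_{-1}=\beta_{d-1}=0$.

**Lemma 3** *In this setting,*
$$G_f'(\rho)=\sum_{m=0}^{d-1}\alpha_m\rho^m(1-\rho)^{d-1-m},\qquad\tfrac12G_f''(\rho)=\sum_{m=0}^{d-2}\beta_m\rho^m(1-\rho)^{d-2-m}.\tag{8}$$
*Moreover, with $Q^e_{ij}=R_iC_j^e+R_jC_i^e$ for $e=0,1$,*
$$\alpha_m\ge\langle Q^1\rangle_{m-1}+\langle Q^0\rangle_m,\qquad0\le m\le d-1.\tag{9}$$

*Proof of Lemma 3.* Up to an additive constant, $G_f(\rho)$ is the integral of $f(\mathbf u)f(\mathbf v)$ against $\bigotimes_l\{\rho\pi_l^1+(1-\rho)\pi_l^0\}$. For bounded monotone smooth $g$ and $h$, Hoeffding's covariance identity reads
$$\int g(u)h(v)\,d(\pi_l^1-\pi_l^0)=\iint g'(u)h'(v)K_l(u,v)\,du\,dv .$$
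Differentiating once and then twice in $\rho$, and using this identity each time, gives (8).

Let $\mathcal D_l=u_l\partial_{u_l}+v_l\partial_{v_l}$. Since $\Phi_i$ is homogeneous of order zero, Euler's identity gives
$$\mathcal D_i\Phi_i=\sum_{j\ne i}(-\mathcal D_j\Phi_i).$$
Each term on the right is nonnegative by submodularity. With the other pairs fixed, $\Phi_i\ge0$ implies
$$\Phi_i(x_i)\ge\int_1^\infty(\mathcal D_i\Phi_i)(x_i/r)\,\frac{dr}r .$$
Multiply by $K_i(x_i)$, integrate, and replace $x_i$ by $rx_i$. Tonelli's theorem yields
$$\int\Phi_iK_i\,dx_i\ge\sum_{j\ne i}\int(-\mathcal D_j\Phi_i)\,R_i\,dx_i .\tag{10}$$

Now fix all pairs except $x_j=(u,v)$. Then $\Phi_i=g(u)h(v)$, where $g$ and $h$ are nonnegative and nonincreasing, and $\Phi_{ij}=g'(u)h'(v)$. Furthermore,
$$-\mathcal D_j\Phi_i=u|g'(u)|h(v)+g(u)v|h'(v)| .$$
Insert $h(v)=h(1)+\int_v^1|h'|$ and the same formula for $g$. For $e=0,1$ we obtain
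$$\int(-\mathcal D_j\Phi_i)\,d\pi_j^e=\int\Phi_{ij}C_j^e\,dx_j+h(1)\int u|g'|\,d\mu_j+g(1)\int v|h'|\,d\mu_j .\tag{11}$$
Integrate (10) against $\pi^A$, use (11) without its last two terms, and sum over $i$ and $|A|=m$. The indices $j\in A$ contribute $\langle Q^1\rangle_{m-1}$, and the other indices contribute $\langle Q^0\rangle_m$. ∎

**Proof of Theorem 3.**

*Step 1: an inequality between coefficients.* Let $f$ be smooth. For uniform inputs, $K(x)=x^-(1-x^+)_+$. On the unit square,
$$C^1(x)=x^-,\qquad C^0(x)=2x^-x^+,\qquad R(x)=x^-\int_1^\infty r^2(1-rx^+)_+\,dr .$$
For $r\ge1$, define
$$P_r=r^{-2}K(rx_i)K(rx_j)=x_i^-x_j^-(1-rx_i^+)_+(1-rx_j^+)_+ .$$
It vanishes for $r\ge r_0=1/\max(x_i^+,x_j^+)$. For $r<r_0$,
$$-\partial_rP_r=x_i^-x_j^-\{x_j^+(1-rx_i^+)+x_i^+(1-rx_j^+)\},$$
$$2P_r-r\partial_rP_r=x_i^-x_j^-\{(1-rx_i^+)+(1-rx_j^+)\}.$$
Restrict the integrals defining $R$ to $r<r_0$ and integrate by parts:
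$$Q^0_{ij}\ge-2\int_1^{r_0}r^2\,\partial_rP_r\,dr=2P_1+4\int_1^\infty rP_r\,dr,$$
$$Q^1_{ij}\ge\int_1^{r_0}r^2(2P_r-r\partial_rP_r)\,dr=P_1+5\int_1^\infty r^2P_r\,dr .$$

Each integral in $\langle P_r\rangle_m$ is a Lebesgue integral over $(0,1)^{2d-m}$. Multiply all its variables by $r$. Since $\Phi_{ij}$ is homogeneous of order $-2$, the integral becomes $r^{m-2d}$ times the integral of $\Phi_{ij}K_iK_j$ over $(0,r)^{2d-m}$. The integrand is nonnegative, so
$$\langle P_r\rangle_m\ge r^{m-2d}\beta_m .$$
For $0\le m\le d-1$, it follows that
$$\langle Q^0\rangle_m\ge\Big(2+\frac4{2d-2-m}\Big)\beta_m,\qquad\langle Q^1\rangle_{m-1}\ge\Big(1+\frac5{2d-2-m}\Big)\beta_{m-1}.$$
Thus (9) gives
$$(2d-2-m)\alpha_m\ge(2d+3-m)\beta_{m-1}+2(2d-m)\beta_m .\tag{12}$$

*Step 2: a differential inequality.* Put $y=G_f'$ and $z=y'/2$. Any polynomial $p=\sum_mc_m\rho^m(1-\rho)^{n-m}$ satisfies
$$\sum_mmc_m\rho^m(1-\rho)^{n-m}=n\rho p+\rho(1-\rho)p' .$$
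Multiply (12) by $\rho^m(1-\rho)^{d-1-m}$ and sum over $m$. With $\Theta=(d-2)\rho z+\rho(1-\rho)z'$, formula (8) gives
$$(2-\rho)(d-1)y-2\rho(1-\rho)z\ge\rho\{(2d+2)z-\Theta\}+2(1-\rho)(2dz-\Theta).$$
After rearranging and dividing by $2-\rho$, this is $(d-1)y\ge(2d+2\rho)z-\Theta$. Equivalently,
$$\mathcal Ly:=\rho(1-\rho)y''-\{2d-(d-4)\rho\}y'+2(d-1)y\ge0\quad\text{on }[0,1].\tag{13}$$
Expanding in powers of $\rho$ shows that
$$\mathcal Ly=\sum_{k=1}^{d-1}k(k+1)\{(d-k)W_k-(2d+1-k)W_{k+1}\}\rho^{k-1}.$$
Hence (13) extends to all $f\in\mathcal C_d$ by approximation. By (6), $y_*=G_{\ell_*}'$ satisfies $\mathcal Ly_*=0$. Note also that $y_*>0$ on $[0,1]$.

*Step 3: comparison.* The polynomial $\omega=y'y_*-yy_*'$ satisfies
$$\rho(1-\rho)\omega'-\{2d-(d-4)\rho\}\omega=y_*\mathcal Ly\ge0 .$$
At a point where $\omega$ is maximal on $[0,1]$, the first term vanishes, whether the point is interior or not. The factor in braces is positive. Hence $\omega\le0$ on $[0,1]$, and $y/y_*$ is nonincreasing.

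The ratio $G_f(\rho)/G_{\ell_*}(\rho)$ is the average of $y/y_*$ over $[0,\rho]$ with weight $y_*$. Therefore, for $0<\rho<1$,
$$\frac{T(f)}{T(\ell_*)}\le\frac{D(f)}{D(\ell_*)}\le\frac{G_f(\rho)}{G_{\ell_*}(\rho)}\le\frac{W_1(f)}{W_1(\ell_*)} .$$
Together with (7), this proves the three inequalities. They are strict unless the rational function $y/y_*$ is constant.

*Step 4: equality.* Assume that $y/y_*$ is constant. Then $W_d(f)>0$ and $(d-1)W_1(f)=2dW_2(f)$. Fix $i\ne j$. Let $\phi(u)$ be the mean of $f(\mathbf U)$ when $U_i$ is set to $u$. Let $\chi(u)$ be this mean when, in addition, $U_j$ is set to $1$. Both functions are Lipschitz, and $\phi'\ge\chi'\ge0$ almost everywhere.

For a smooth function, repeat the proof of (12) with $m=0$. For the ordered pair $(i,j)$, keep in (11) the term $h(1)\int u|g'|\,du=h(1)\{\int_0^1g-g(1)\}$. This gives
$$W_1-\frac{2d}{d-1}W_2\ge\iint\min\{R(u,v),1\}\,(\phi'-\chi')(u)\,\chi'(v)\,du\,dv .\tag{14}$$
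Along the approximation $f_\delta$, the derivatives $\phi_\delta'$ and $\chi_\delta'$ are bounded and converge weakly in $L^2(0,1)$. Their tensor products then converge weakly in $L^2((0,1)^2)$. So (14) holds for $f$. Its left-hand side is zero and $R>0$ on $(0,1)^2$. Thus either $\phi'=\chi'$ almost everywhere, or $\chi'=0$ almost everywhere.

In the first case, consider the increment of $f$ between $u_i=0$ and $u_i=1$. It is continuous and nonincreasing in $u_j$, and its mean is unchanged by setting $u_j=1$. Hence it does not depend on $u_j$ on the cube. The mixed differences of $f$ in $(u_i,u_j)$ all have the same sign and are additive over rectangles, so they all vanish on the cube. This forces $D^{\rm super}_{\{i,j\}}(f)=0$, contradicting $W_d(f)>0$.

Therefore $\chi$ is constant. By monotonicity and continuity, $f$ does not depend on $u_i$ on the face $u_j=1$. Since this holds for all $i\ne j$, the function $f$ equals $f(1,\dots,1)$ on each of these faces. Homogeneity gives $f=f(1,\dots,1)\,\ell_*$. The converse follows from (7). ∎

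**Proof of Corollary 2.**
The bounds and the case $\tau=1$ follow from $D\le T$ and Theorem 3. Next, $\tau=0$ means that $\ell$ is additive almost everywhere on the cube, hence everywhere on it by continuity. This is equivalent to $\ell(\mathbf u)=\sum_i\ell(u_i\mathbf e_i)=\sum_iu_i$. ∎

**Proof of Theorem 4.**
Conditioning $U_i$ on $U_i\le M$ multiplies $\eta_i$ by $\mathbf 1_{(0,M)}$, which preserves $(H_L)$. Under the quantile coupling, the conditioned variables increase to $U_i$ as $M\to\infty$. Since $f$ is Lipschitz, its values converge in $L^2$, and so every $D_I$ converges. By homogeneity, we may thus assume that the inputs take values in $[0,1]$.

(i) Use Lemma 1 with $V=[d]$ and fix $(\mathbf a,\mathbf b)$. The function $\bar\eta_i(s)=\sup_{t\ge s}\eta_i(t)$ is nonincreasing, and $\eta_i\le\bar\eta_i\le L\eta_i$. Both functions are taken to be zero at infinity. Put
$$\lambda(t)=\sum_i\bar\eta_i(b_ie^{-t}),\qquad\zeta(t)=-\sum_i\log q_i(t).$$
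Then $\lambda$ is nondecreasing and $0\le\zeta'\le\lambda$ almost everywhere. Since $a_i\le b_i$, we also have $\sigma'\le-(2+\lambda/L)\sigma$.

Let $\psi_k(\zeta)$ be the probability that a Poisson variable with mean $\zeta$ is at least $k$, and set $y_k=\sigma\psi_k(\zeta)$. From $\psi_{k+1}'=\psi_k-\psi_{k+1}\ge0$ we get
$$y_{k+1}'\le\lambda y_k-\{2+\lambda(1+1/L)\}\,y_{k+1}.$$
Lemma 2 gives $\int y_{k+1}\le\frac L{L+1}\int y_k$ for $k\ge1$.

A Bernoulli variable with mean $1-q_i$ has the law of $\min(\Pi_i,1)$, where $\Pi_i$ is Poisson with mean $-\log q_i$. Taking the $\Pi_i$ independent shows that
$$\sum_{|I|>k}p_I\le y_{k+1},\qquad\sum_{I\ne\emptyset}p_I=y_1 .$$
Integration in $t$ and with respect to $\Gamma$ proves the tail bound. Summing the tails over $k\ge0$ bounds the mean.

(ii) We may take $f$ smooth. Since $\eta_i$ is nonincreasing, the function $C_i(x)=\eta_i(x^+)F_i(x^-)F_i(x^+)$ satisfies $C_i^1\ge C_i$ and $C_i^0\ge2C_i$. For the same reason, when $r\ge1$,
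$$\frac{F_i(rx^-)}{F_i(x^-)}\ge\frac{F_i(rx^+)}{F_i(x^+)},\qquad\eta_i(x^+)\ge\eta_i(rx^+).$$
Using also $r\ge1/r$, we obtain
$$R_i(x)C_i(x)\ge F_i(x^-)^2\int_1^\infty\eta_i(rx^+)F_i(rx^+)\{1-F_i(rx^+)\}\,\frac{dr}r=\tfrac12K_i(x)^2 .$$
The arithmetic–geometric mean inequality yields $R_iC_j+R_jC_i\ge K_iK_j$. Hence (9) gives $\alpha_m\ge\beta_{m-1}+2\beta_m$, and (8) gives $2G_f'\ge(2-\rho)G_f''$.

The function $(2-\rho)^2G_f'(\rho)$ is therefore nonincreasing, so that
$$\frac{T(f)}{(2-\rho)^2}\le G_f'(\rho)\le\frac{4W_1(f)}{(2-\rho)^2}.$$
Integrating over $[0,1]$ concludes the proof. ∎

**Details for Sections 5.1 and 6.**
The sum of the two largest of four variables in $[0,1]$ is $\int_0^1\min(2,\#\{i:u_i>1-p\})\,dp$. Expand the integrand in the centered indicators. Each product of three has coefficient $2p-1$, and the product of four has coefficient $2$. Hence, integrating over $0<p<q<1$,
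$$W_3=8\iint p^3(1-q)^3(2p-1)(2q-1)\,dp\,dq=\frac1{2100},\qquad W_4=8\iint p^4(1-q)^4\,dp\,dq=\frac2{1575}.$$

For fair Bernoulli inputs, $T(\ell_*)=d2^{-d-1}$ and $D(\ell_*)=2^{-d}(1-2^{-d})$, so $T/D>d/2$. Both quantities are continuous under weak convergence of the input laws on $[0,1]$, and Beta$(a,a)$ converges to the fair Bernoulli law as $a\to0$.
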